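# Bounded-Deletion Streaming Algorithms Might as Well Be Linear Sketches, up to a Tight Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Liu, and Yu recently showed that an $S$-bit turnstile algorithm for streams of length polynomial in the dimension yields an $O(S)$-bit linear sketch. Their streams are far longer than the final vector requires. We ask what remains when the final vector needs only $m$ updates and the stream has at most $\alpha m$. Two savings over linear sketches are known in this bounded-deletion regime. Factors of $\log m$ can become $\log\alpha$, and polynomial space can become $\mathrm{poly}(\alpha,\log m)$.

We show that no larger savings exist. For every problem, an $S$-bit algorithm with $\alpha\ge(S\log m)^{O(1)}$ yields a linear sketch of $O(S(1+\log m/\log\alpha))$ bits. The dimension does not enter. The factor $\log m/\log\alpha$ is optimal, and a polynomial lower bound on $\alpha$ in terms of $S$ is necessary.

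The proof extracts nearly additive phases from the algorithm and makes them linear using the product test of quantum information. It then rounds them to a finite group by applying the large-spectrum theorem of Jiang, Liu, and Yu with inputs and frequencies exchanged.

## 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from zero by updates $x_j\leftarrow x_j+\Delta$, where $\Delta$ is an integer with $|\Delta|\le U$. A linear sketch stores the image of $x$ under a homomorphism. Li, Nguyen, and Woodruff [LNW14] proved that linear sketches are essentially optimal for extremely long streams. Jiang, Liu, and Yu [JLY26] reduced the length to a polynomial: for unit updates and $\|x\|_2\le D$, they need length $R^4$ with $R\ge\max\{n^8,D^3\}$.

The shortest stream that produces $x$ has length
$$\operatorname{len}(x):=\sum_j\lceil|x_j|/U\rceil .$$
This is $\|x\|_1$ for unit updates, and it is the sparsity of $x$ when $U\ge\|x\|_\infty$. Suppose that $\operatorname{len}(x)\le m$ and that the stream has length at most $\alpha m$. We call $\alpha$ the *slack*. Small slack is known to help in two ways.

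- Jayaram and Woodruff [JW18] replace a logarithmic factor by $\log\alpha$ in the space needed for norms, inner products, heavy hitters, and sampling.
- Kallaugher and Price [KP20] distinguish triangle-free bounded-degree graphs from those with $\Omega(m)$ triangles in $O(\alpha^2\log m)$ bits. Linear sketches need $\Omega(m^{1/3})$ bits [KKP18].

The first saving is logarithmic. The second is exponential, but its cost is polynomial in $\alpha$. Can an algorithm have the advantages of both? For instance, can a problem need polynomial-size sketches and yet be solvable in polylogarithmic space at slack $m^{0.1}$? The known reductions do not decide this, because the slack of their streams is a large power of $n$ or more.

### 1.1 Our results

The answer is no, and the possible saving can be determined up to a constant factor. Throughout, $\lambda:=\log(2mU)$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $S\ge1$, $0<\eta<1/2$, and*
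$$\alpha\ge(2S\lambda/\eta)^C .$$
*Let $\mathcal X\subseteq\{x\in\mathbb Z^n:\operatorname{len}(x)\le m\}$. Suppose that an $S$-bit randomized algorithm solves a streaming problem with error at most $\delta$ on every stream of length at most $\alpha m$ that ends in $\mathcal X$. Then a public-coin linear sketch with*
$$O\!\left(S\Big(1+\frac{\lambda}{\log\alpha}\Big)\right)$$
*bits solves the problem with error at most $\delta+\eta$ on every $x\in\mathcal X$. If $\mathcal X\subseteq\mathbb Z_{\ge0}^n$, correctness on strict streams suffices.*

The problem may be any relation, and $n$ may be arbitrarily large. For unit updates and constant $\eta$, the theorem gives the following.

| Stream length | Sketch size |
|---|---|
| $m\cdot\mathrm{poly}(S,\log m)$ | $O(S\log m)$ |
| $m^{1+\gamma}\cdot\mathrm{poly}(S)$, for fixed $\gamma>0$ | $O(S)$ |

Since $\|x\|_1\le\|x\|_2^2$ for integer vectors, the second line gives the $O(S)$ bound of [JLY26] at length $D^{2+\gamma}\,\mathrm{poly}(S)$. When updates may be as large as the entries of $x$, the first line says that length near-linear in the sparsity suffices.

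Section 7 shows that the factor $\log m/\log\alpha$ is attained for every $\alpha$ between $\mathrm{polylog}(m)$ and $m$. It also shows that $C$ cannot be smaller than $1/2$. We do not determine the best $C$. As in [LNW14, JLY26], the sketch is not claimed to be efficiently computable.

### 1.2 Lower bounds for bounded-deletion streams

Theorem 1.1 turns any sketching lower bound into a lower bound at every slack.

**Corollary 1.2.** *There is an absolute constant $c>0$ with the following property. Suppose that linear sketches with error $1/3$ on $\mathcal X$ need $B$ bits. Then for every $\alpha\ge2$, algorithms with error $1/4$ on streams of length at most $\alpha m$ ending in $\mathcal X$ need*
$$c\cdot\min\left\{\frac{\alpha^{c}}{\lambda},\ \frac{B\log\alpha}{\lambda+\log\alpha}\right\}$$
*bits.*

The two terms correspond to the two known savings. The model of [JW18] promises length at most $\alpha\|x\|_1$. The corollary applies to it, with slack $\alpha/2$, on each shell $m/2\le\|x\|_1\le m$.

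### 1.3 Related work

**Equivalences.** The reductions of [Gan08, LNW14, AHLW16] study the transition graph of the algorithm. Hosseini, Lovett, and Yaroslavtsev [HLY19] introduced a Fourier approach for modular updates, and [JLY26] developed it over $\mathbb Z$. From these last two papers we take the plan of conditioning on a state path and proving translation invariance. We also use the main structure theorem of [JLY26] and adapt its promotion of short vectors to lines.

**Bounded deletions.** Besides [JW18, KP20], there are tradeoffs for matchings [KKD25] and spanning forests [CCMW26, CHH+26], under other ways of limiting deletions. These works treat individual problems.

**Tools.** Our linearity test is derived from the product test of Harrow and Montanaro [HM13], and resembles direct sum testing [DDG+17]. The doubling argument in Section 4.2 goes back to Hyers [Hye41], and the sum over dyadic scales parallels Kalton's estimate for quasi-linear maps [Kal78]. Section 6 uses entropy increments as in Kaimanovich and Vershik [KV83], and Occam's razor [BEHW87].

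## 2 Technical overview

By Yao's principle we may fix a distribution $\mathcal I$ of final vectors. The streams of [JLY26] add Gaussian noise to all $n$ coordinates. We can afford only about $\mathrm{poly}(S)$ vectors as large as the target.

**Nearly additive phases.** We use decoys as noise. These are random vectors that are inserted and later deleted, and the target is one of them. From the algorithm we extract a map $F:\mathbb Z^n\to\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$. It takes at most $2^S$ values and determines the answer. It also nearly respects any prescribed distribution of relations $v_1+v_2=v_3+v_4$, with an error $\varepsilon$ that is inverse polynomial in the slack.

**Small vectors have small defects.** Splitting $x$ into its updates uses $m$ relations, so error $\varepsilon$ per relation is far too large. We therefore test $F$ on Poisson batches that contain many relations at once. The product test then gives a function for which the *sum* of the squared defects over the whole batch is $O(\varepsilon)$.

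**Halving and doubling.** These defects could still add up coherently. To prevent this, we repeatedly discard a random half of the updates and double the rest. Each step changes the vector by a sum with symmetric random signs, so its defects add in mean square. After $\log m$ steps one coordinate remains. This gives a homomorphism $\Psi$ close to $F-F(0)$.

**Rounding.** Storing $\Psi(x)$ directly costs about $\log m$ bits per coordinate. However, $F$ has few values, so many characters $\langle a,\Psi\rangle$ nearly coincide. The corresponding $a\in\mathbb Z^d$ form a dense piece of a discrete Gaussian, whose large spectrum contains most *columns* of $\Psi$. The structure theorem of [JLY26] places these columns near a group with $2^{O(S)}$ components and dimension $O(S/\log\alpha)$. Only its continuous directions cost $\log m$ bits.

**Organization.** Section 3 fixes notation. Sections 4 and 5 prove the linearization and rounding theorems, which do not involve algorithms. Section 6 constructs $F$ and proves Theorem 1.1. Section 7 gives the applications and proves optimality.

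## 3 Preliminaries and notations

Logarithms are to base two, and implied constants are absolute. After changing $m$ and $\alpha$ by constant factors, we assume that $U$ and $m\ge2$ are powers of two. For integers $0\le a<\lambda$ put
$$N_a:=\min\{m,\ mU/2^a\},\qquad\text{so that}\qquad N_a\operatorname{len}(2^ae_j)=m .$$

### 3.1 Algorithms and sketches

An $S$-bit algorithm has a free public seed. Given the seed, each update acts by a stochastic matrix on at most $2^S$ states, and the output is a function of the final state. Time-dependent update rules are covered by adding a counter to the state.

A linear sketch with $B$ bits is a homomorphism from $\mathbb Z^n$ to an abelian group of order at most $2^B$, together with a decoder. A public-coin sketch is a distribution over these.

The function $\operatorname{len}$ is subadditive. Let $\mathsf{can}(v)$ be a fixed stream of length $\operatorname{len}(v)$ that adds $v$ and moves each coordinate monotonically. A stream is *strict* if its frequency vector is nonnegative at all times.

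### 3.2 Phases and tests

For $t\in\mathbb T$ put $e(t):=e^{2\pi it}$ and $\|t\|:=|e(t)-1|$. This is subadditive and is comparable to the distance from $t$ to $\mathbb Z$. For random $t$, write $\|t\|_{L^2}:=(\mathbb E\|t\|^2)^{1/2}$. Independent uniform signs $\xi_i$ satisfy
$$\mathbb E\Big\|\sum_i\xi_it_i\Big\|^2=2-2\prod_i\cos2\pi t_i\le\sum_i\|t_i\|^2. \tag{3.1}$$

On $\mathbb T^d$, let $\operatorname{dist}$ be the Euclidean quotient metric, and put
$$\mathsf d(y,y'):=\Big(\frac1d\sum_i\|y_i-y_i'\|^2\Big)^{1/2}.$$
Then $\operatorname{dist}/\sqrt d\le\mathsf d\le2\pi\min\{1,\operatorname{dist}\}$.

**Definition 3.2.1.** A *test* is a distribution on quadruples of vectors in $\mathbb Z^n$ with $v_1+v_2=v_3+v_4$. Its *cost* is $\max_i\mathbb E\operatorname{len}(v_i)$. The *defect* of $f:\mathbb Z^n\to\mathbb T$ is
$$\mathbb E\|f(v_1)+f(v_2)-f(v_3)-f(v_4)\|^2 .$$
The defect of a map to $\mathbb T^d$ is the average of the defects of its coordinates.

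### 3.3 Known results

**Fact 3.3.1** (Hoeffding's inequality and a union bound). *Let $Y_1,\dots,Y_K$ be i.i.d., and let $\mathcal F$ be a family of at most $2^B$ functions bounded by a constant, where $B\ge1$. Then*
$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1K\sum_kf(Y_k)-\mathbb Ef(Y_1)\Big|=O\big(\sqrt{B/K}\big).$$

**Fact 3.3.2** ([HM13, Theorem 1 and Lemma 2]; [HKW+09, Section II]). *Let $u$ be a unit vector in $(\mathbb C^k)^{\otimes T}$. Let $P:=2^{-T}\sum_{A\subseteq[T]}\operatorname{tr}\rho_A^2$, where $\rho_A$ is the reduced density matrix of $u$ on $A$. Then some product unit vector has squared overlap at least $1-\frac{512}{11}(1-P)$ with $u$. If $u$ is symmetric, the maximum overlap is attained by a vector $\gamma^{\otimes T}$.*

Let $\gamma_R(a)\propto e^{-\pi\|a\|_2^2/R^2}$ be the discrete Gaussian on $\mathbb Z^d$. It satisfies $\mathbb E\|a\|_2^2\le dR^2$. For a probability measure $\mu$ on $\mathbb Z^d$, put
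$$\operatorname{Spec}_R(\mu):=\{\xi\in\mathbb T^d:|\widehat\mu(\xi)|\ge1-1/R\}.$$

**Fact 3.3.3** ([JLY26, Theorem 4.2.1], with $\theta=1/3$ and $K=R$). *Let $R\ge d^6$ be sufficiently large. Let $\mu$ be a probability measure with $\mu\le2^B\gamma_R$, where $B\ge1$. There is a subgroup $H\le\mathbb T^d$ of order $2^{O(B)}$ such that every point of $\operatorname{Spec}_R(\mu)$ is within distance $R^{-2/3}$ of $H$.*

## 4 Nearly additive phases

This section constructs a short test such that every function with small defect is close to an affine function.

### 4.1 Testing many relations at once

A *Poisson multiset of intensity $\mu$* contains each point $v$ an independent $\operatorname{Poisson}(\mu(v))$ number of times. For a multiset $Q$ we write $\varphi(Q):=\sum_{v\in Q}\varphi(v)$.

**Lemma 4.1.1** (Reshuffling). *Let $\mu$ be a finite measure on a finite set $\Omega$. Let $Q_1,Q_2$ be independent Poisson multisets of intensity $\mu$. Form $Q_3,Q_4$ by sending each point of their union to one of the two by a fair coin. Suppose that a $\mathbb T$-valued function $h$ satisfies*
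$$\mathbb E\|h(Q_1)+h(Q_2)-h(Q_3)-h(Q_4)\|^2\le\theta .$$
*Then there are $c\in\mathbb T$ and $\varphi:\Omega\to\mathbb T$ with $\mathbb E\|h(Q_1)-c-\varphi(Q_1)\|^2=O(\theta)$.*

*Proof.* For large $T$, let $Y=(Y_1,\dots,Y_T)$ have independent entries. Each equals $v$ with probability $\mu(v)/T$ and is blank otherwise. Let $u(Y)$ be $e(h(\cdot))$ evaluated at the multiset of nonblank entries. This is a symmetric unit vector in $L^2(Y_1)^{\otimes T}$.

Let $Y'$ be an independent copy of $Y$. Obtain $Y'',Y'''$ by exchanging the entries of $Y$ and $Y'$ on a uniform subset of $[T]$. The quantity in Fact 3.3.2 is
$$P=\mathbb E\,u(Y)u(Y')\overline{u(Y'')u(Y''')}.$$
As $T\to\infty$, the four multisets converge in total variation to $(Q_1,\dots,Q_4)$. Hence $1-P\le\theta/2+o(1)$, and Fact 3.3.2 gives $\gamma$ and $c_0$ with
$$\|u-e(c_0)\gamma^{\otimes T}\|_2^2=O(\theta)+o(1).$$

Replace $\gamma$ by $\gamma/|\gamma|$, with value $1$ where $\gamma=0$. This at most doubles the distance from $u$, because $|u|=1$ everywhere. The resulting product has the form $e(c+\varphi(\cdot))$. Let $T\to\infty$ along a subsequence on which $(c,\varphi)$ converges. ∎

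Put $\partial\varphi(v,v'):=\varphi(v+v')-\varphi(v)-\varphi(v')$. The measure $\rho$ in the next lemma may have very large total mass.

**Lemma 4.1.2** (Amplification). *Let $\rho$ be a finitely supported measure on pairs of vectors. Let $\mathcal J$ be a finitely supported distribution on $\mathbb Z^n$, and let $0<\varepsilon<1$. There is a test of cost*
$$O\Big(\int(\operatorname{len}v+\operatorname{len}v')\,d\rho+\varepsilon^{-2}\,\mathbb E_{z\sim\mathcal J}\operatorname{len}z\Big)$$
*with the following property. For every $f$ of defect $\theta$ there is $\varphi:\mathbb Z^n\to\mathbb T$ with $\varphi(0)=0$ and*
$$\int\|\partial\varphi\|^2d\rho+\mathbb E_{z\sim\mathcal J}\|f(z)-f(0)-\varphi(z)\|^2=O(\theta+\varepsilon).$$

*Proof.* Let $\rho_1,\rho_2,\rho_+$ be the images of $\rho$ under the maps to $v$, $v'$, and $v+v'$. Put
$$\mu:=\rho_1+\rho_2+\rho_++\varepsilon^{-2}\mathcal J .$$
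Zero vectors are discarded from $\mu$ and from all multisets below. Write $\Sigma Q$ for the sum of a multiset. The test is the uniform mixture of three experiments.

1. Output $(\Sigma Q_1,\dots,\Sigma Q_4)$, with the multisets of Lemma 4.1.1.

2. Let $P,P'$ be Poisson multisets of pairs with intensity $\rho$. Denote their three images by the subscripts $1,2,+$. Let $E$ and $E'$ be Poisson with intensities $\mu-\rho_1-\rho_+$ and $\mu-\rho_2$. Take these four multisets independent, and output the sums of
$$P_1\uplus P'_+\uplus E,\qquad P_2\uplus E',\qquad P'_1\uplus P_+\uplus E,\qquad P'_2\uplus E'.$$
Each of these is Poisson of intensity $\mu$.

3. Let $Q$ be Poisson of intensity $\mu$ and let $z\sim\mathcal J$ be independent. Output $(z,\ \Sigma Q,\ 0,\ z+\Sigma Q)$.

Each experiment satisfies $v_1+v_2=v_3+v_4$, and the cost is as stated. If $\theta$ exceeds a small absolute constant, take $\varphi=0$. Otherwise, the first experiment and Lemma 4.1.1 give $c,\varphi$ with
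$$\mathbb E\|f(\Sigma Q)-c-\varphi(Q)\|^2=O(\theta). \tag{4.1}$$
Extend $\varphi$ by zero outside the support of $\mu$.

Apply (4.1) to the four multisets of the second experiment. The contributions of $E$, $E'$, and $c$ cancel, leaving
$$O(\theta)\ge\mathbb E\|\partial\varphi(P)-\partial\varphi(P')\|^2=2-2\exp\Big(-\int\|\partial\varphi\|^2d\rho\Big).$$
The equality is the formula for the characteristic function of a Poisson sum. Since $\theta$ is small, the integral is $O(\theta)$.

In the third experiment, the law of $Q\uplus\{z\}$ has density $\mathcal J(0)+\sum_{v\in Q}\mathcal J(v)/\mu(v)$ with respect to the law of $Q$. This density has variance $\sum_{v\ne0}\mathcal J(v)^2/\mu(v)\le\varepsilon^2$. Thus (4.1) holds for $Q\uplus\{z\}$ with an additional error $O(\varepsilon)$. Subtracting the two estimates and using the test gives the bound on $f(z)-f(0)-\varphi(z)$. ∎

### 4.2 Linearization

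**Theorem 4.2.1.** *Let $\mathcal J$ be a distribution on $\{z:\operatorname{len}(z)\le m\}$, and let $0<\varepsilon<1$. There is a test of cost $O(m(\lambda^2+\varepsilon^{-2}))$ such that every $f:\mathbb Z^n\to\mathbb T$ of defect $\theta$ admits a homomorphism $\psi:\mathbb Z^n\to\mathbb T$ with*
$$\mathbb E_{z\sim\mathcal J}\|f(z)-f(0)-\psi(z)\|^2=O(\lambda^4(\theta+\varepsilon)).$$
*If $\mathcal J$ is supported on nonnegative vectors, so is the test.*

*Proof.* Draw $z\sim\mathcal J$. View the updates of $\mathsf{can}(z)$ as vectors, pad them with zeros to $m$ terms, and permute them uniformly. Call the result $y_1,\dots,y_m$. Let $j_i$ be the coordinate of $y_i$, with $j_i=1$ if $y_i=0$. Write $y(D):=\sum_{i\in D}y_i$. For $0\le l\le\log m$ put
$$z_l:=2^l\,y([m/2^l]).$$
For $l<\log m$, write $z_l=z_l'+z_l''$, where the summands come from the two halves of $[m/2^l]$. Thus $z_0=z$, $z_{l+1}=2z_l'$, and $z_{\log m}=my_1$.

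*The relations.* Let $\rho$ be the expected counting measure of the following list of pairs.

- **(R1)** For each $l$ and each dyadic interval $D\subseteq[m/2^l]$ with halves $D',D''$, the pair $(2^ly(D'),2^ly(D''))$.
- **(R2)** For each $l<\log m$, the pair $(z_l',z_l')$.
- **(R3)** For each $l$ and $i\le m/2^l$, the pairs (partial sum, next term) that assemble $2^l|y_i|$ from its binary expansion. If $y_i$ is negative, we add the pair $(2^ly_i,-2^ly_i)$. There are at most $\lambda$ pairs for each $(l,i)$.
- **(R4)** For each $0\le a\le\lambda-2$ and $i\le N_a$, the pair $(2^ae_{j_i},2^ae_{j_i})$.

The total length of these vectors is $O(m\lambda^2)$. They are nonnegative if $z$ is. Take the test and the function $\varphi$ from Lemma 4.1.2, and put $\tau:=\sqrt{\theta+\varepsilon}$. Then the expected sum of $\|\partial\varphi\|^2$ over the whole list is $O(\tau^2)$.

*The homomorphism.* Let $r_a(j)\in[-1/2,1/2)$ represent $\partial\varphi(2^ae_j,2^ae_j)$. Define
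$$\psi(e_j):=\varphi(e_j)+\sum_{a=0}^{\lambda-2}2^{-a-1}r_a(j),\qquad\Delta:=\varphi-\psi .$$
Then $\partial\Delta=\partial\varphi$. It remains to prove $\|\Delta(z)\|_{L^2}=O(\lambda^2\tau)$.

*Single updates.* For $0\le b<\lambda$, telescoping $\varphi(2^be_j)$ gives
$$\Delta(2^be_j)=-\sum_{a=b}^{\lambda-2}2^{b-a-1}r_a(j).$$
By (R4) and exchangeability, $\mathbb E\,r_a(j_1)^2=O(\tau^2/N_a)$. Also $N_a\ge2^{b-a}N_b$ for $a\ge b$. Summing a geometric series gives
$$\|\Delta(2^be_{j_1})\|_{L^2}=O\big(\tau/\sqrt{N_b}\big).$$
The binary expansion of $2^l|y_1|$ uses only exponents $b\le l+\log U$, and these satisfy $N_b\ge m/2^l$. There are at most $\lambda$ such exponents. Together with (R3) and Cauchy–Schwarz, this gives
$$\frac m{2^l}\,\mathbb E\|\Delta(2^ly_1)\|^2=O(\lambda^2\tau^2). \tag{4.2}$$

*One halving step.* Fix $l<\log m$ and put $h:=m/2^{l+1}$. We have
$$\Delta(z_l)-\Delta(z_{l+1})=\partial\varphi(z_l',z_l'')-\partial\varphi(z_l',z_l')+\Delta(z_l'')-\Delta(z_l').$$
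The first two terms have $L^2$ norm $O(\tau)$ by (R1) and (R2).

For a dyadic interval $D$, let $T_D:=\Delta(2^ly_i)$ if $D=\{i\}$. Otherwise let $T_D$ be the value of $\partial\varphi$ on its pair in (R1). Telescoping along the two dyadic trees gives
$$\Delta(z_l'')-\Delta(z_l')=\sum_{\text{dyadic }D\subseteq[h]}(T_{D+h}-T_D).$$

Consider the intervals of one fixed size. Exchanging the updates in $D$ with those in $D+h$ preserves the law of $(y_i)$. It negates the term of $D$ and fixes the other terms of this size. We may therefore insert independent random signs. By (3.1), the sum of these terms has mean square at most
$$2\sum_D\big(\mathbb E\|T_D\|^2+\mathbb E\|T_{D+h}\|^2\big).$$
This is $O(\tau^2)$ for sizes at least two, and $O(\lambda^2\tau^2)$ for size one by (4.2). There are at most $\lambda$ sizes, so
$$\|\Delta(z_l)-\Delta(z_{l+1})\|_{L^2}=O(\lambda\tau).$$
Sum over $l$, and use (4.2) once more for $z_{\log m}=my_1$. ∎

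## 5 Rounding to a finite group

We next show that a homomorphism which is close to a map with few values can be stored cheaply.

**Theorem 5.1.** *Let $\mathcal I$ be a distribution on $\{x:\operatorname{len}(x)\le m\}$. Let $R\ge\max\{d^6,S\}$ be a sufficiently large integer. There is a distribution $\mathcal Z$ on nonnegative vectors with $\operatorname{len}\le\lambda R^3m$ that has the following property.*

*Let $\Psi:\mathbb Z^n\to\mathbb T^d$ be a homomorphism. Suppose that a map $F:\mathbb Z^n\to\mathbb T^d$ with at most $2^S$ values satisfies*
$$\mathbb E_{z\sim\mathcal Z}\operatorname{dist}(F(z),\Psi(z))^2\le R^{-3}. \tag{5.1}$$
*Then there is a homomorphism $\Psi':\mathbb Z^n\to\mathbb T^d$ with*
$$\log|\Psi'(\mathbb Z^n)|=O\Big(S\Big(1+\frac\lambda{\log R}\Big)\Big),\qquad\mathbb E_{x\sim\mathcal I}\,\mathsf d(\Psi(x),\Psi'(x))=O(R^{-1/2}).$$

*Proof.* Draw $x\sim\mathcal I$ and pad its updates to $m$ terms as in Section 4.2. Let $j$ be the coordinate of a uniformly chosen term. Let $\mathcal Z$ be the law of
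$$z:=\sum_{k=0}^{\lambda-1}\ \sum_{i=1}^{R^3N_k}\beta_{k,i}\,2^ke_{j_{k,i}},$$
where the $j_{k,i}$ are independent copies of $j$ and the $\beta_{k,i}$ are independent fair bits. Write $g_j:=\Psi(e_j)$.

*A dense Gaussian piece.* For $a\in\mathbb Z^d$, consider the unit vector $f_a:=e(\langle a,\Psi(\cdot)\rangle)$ in $L^2(\mathcal Z)$. Let $\Pi$ be the orthogonal projection onto the functions of $F(z)$. Its rank is at most $2^S$. For $a\sim\gamma_R$, hypothesis (5.1) gives
$$\mathbb E\|f_a-\Pi f_a\|_2^2\le4\pi^2dR^2\cdot R^{-3}\le1/2.$$
Thus the operator $J:=\mathbb E\,f_af_a^*$ has $\operatorname{tr}(\Pi J)\ge1/2$. By Cauchy–Schwarz, independent $a,a'\sim\gamma_R$ satisfy
$$\mathbb E|\langle f_a,f_{a'}\rangle|^2=\operatorname{tr}J^2\ge2^{-S-2}.$$

For a fair bit $\beta$ and an independent phase $t$, we have $|\mathbb E\,e(\beta t)|^2\le1-\mathbb E\|t\|^2/4$. Hence
$$|\langle f_a,f_{a'}\rangle|^2\le e^{-R^3q(a-a')/4},\qquad\text{where}\quad q(b):=\sum_kN_k\,\mathbb E_j\|\langle b,2^kg_j\rangle\|^2 .$$
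It follows that $q(a-a')\le4(S+3)/R^3$ with probability at least $2^{-S-3}$. Fix $a'$ for which this event has at least that probability over $a$. Let $\mu$ be $\gamma_R$ conditioned on the event, so that $\mu\le2^{S+3}\gamma_R$.

For every $\xi\in\mathbb T^d$ we have $1-|\widehat\mu(\xi)|\le\frac12\mathbb E_{a\sim\mu}\|\langle a-a',\xi\rangle\|^2$. Markov's inequality therefore gives
$$\sum_kN_k\Pr_j\big[2^kg_j\notin\operatorname{Spec}_R(\mu)\big]\le R\cdot\frac{2(S+3)}{R^3}\le\frac8R. \tag{5.2}$$
Let $H$ be the group given by Fact 3.3.3. It has order $2^{O(S)}$.

*Promoting short vectors.* Let $G\subseteq\mathbb Q^d$ be the preimage of $H$ in $\mathbb R^d$, and put $r:=R^{-1/2}$. Choose $u_1,u_2,\ldots\in G$ for as long as possible, subject to
$$0<\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big)\le r .$$
Let $V$ be their span and let $s:=\dim V$.

The chosen vectors span a parallelepiped of volume at most $r^s$. On the other hand, $\mathbb Z^d\cap V$ has covolume at least one in $V$ and has index at most $|H|$ in $G\cap V$. Therefore $r^s\ge1/|H|$, which gives $s=O(S/\log R)$.

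Put $\Gamma:=(G+V)/\mathbb Z^d$. By maximality, the projection of $G$ to $V^\perp$ has no nonzero vector of norm at most $r$. Consequently
$$\operatorname{dist}(\xi,\Gamma)\le r/4\quad\Longrightarrow\quad\operatorname{dist}(2\xi,\Gamma)=2\operatorname{dist}(\xi,\Gamma). \tag{5.3}$$

*The columns are close to $\Gamma$.* Let $b$ be the least $k<\lambda$ with $2^kg_j\notin\operatorname{Spec}_R(\mu)$, and let $b=\lambda$ if there is none. For $k<b$, the point $2^kg_j$ is within $R^{-2/3}\le r/4$ of $\Gamma$. If $b\ge1$, repeated use of (5.3) gives
$$\operatorname{dist}(g_j,\Gamma)\le2^{1-b}R^{-2/3}.$$
Thus $m\min\{1,U\operatorname{dist}(g_j,\Gamma)\}$ is at most $N_b$ when $b<\lambda$, including the case $b=0$. It is at most $R^{-2/3}$ when $b=\lambda$. By (5.2),
$$m\,\mathbb E_j\min\{1,U\operatorname{dist}(g_j,\Gamma)\}\le8/R+R^{-2/3}. \tag{5.4}$$

*The finite group.* Put
$$H':=\Big(G+\frac1{mUd}\sum_i\mathbb Zu_i\Big)\Big/\mathbb Z^d .$$
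Since each $u_i$ lies in $G$, we have $|H'|\le|H|(mUd)^s$. This is the required size bound, as $d\le R$.

The Gram–Schmidt lengths of the $u_i$ are at most $r$. Rounding one coefficient at a time shows that every point of $\Gamma$ is within $r/(mU)$ of $H'$. Let $\Psi'(e_j)$ be a point of $H'$ nearest to $g_j$. Summing over the at most $m$ updates of $x$ and using (5.4), we obtain
$$\mathbb E\min\{1,\operatorname{dist}(\Psi(x),\Psi'(x))\}\le8/R+R^{-2/3}+r. \qquad∎$$

## 6 From streaming algorithms to linear sketches

### 6.1 Extracting phases from the algorithm

**Proposition 6.1.1.** *There is an absolute constant $C_1$ with the following property. Let $0<\eta<1/2$, $0<\varepsilon\le\eta^2$, and $d:=\lceil S/\eta^4\rceil$. Fix a test of cost at most $L$ and a distribution $\mathcal I$ with $\mathbb E\operatorname{len}(x)\le L$. Suppose that an $S$-bit algorithm has error at most $\delta$ on all streams of length at most $L(2S/\varepsilon)^{C_1}$ that end in $\operatorname{supp}\mathcal I$.*

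*Then there is a random pair $(F,g)$, consisting of a map $F:\mathbb Z^n\to\mathbb T^d$ with at most $2^S$ values and a decoder $g$ on $\mathbb T^d$, such that:*

1. *The expected defect of $F$ is $O(\varepsilon)$.*
2. *For every rule $y=y(x,F)\in\mathbb T^d$, and for $x\sim\mathcal I$ independent of $(F,g)$,*
$$\Pr[g(y)\text{ is invalid for }x]\le\delta+O(\eta)+2\,\mathbb E\,\mathsf d(y,F(x)).$$

*If $\mathcal I$ and the test are nonnegative, correctness on strict streams suffices.*

We first describe the stream and prove two lemmas about it.

**Parameters.** Put $t:=\lceil S/\varepsilon^2\rceil$, $p:=2t^2$, and $q:=\lceil p/\varepsilon\rceil$. Choose $K$ and $M$ with
$$B:=2S+dp\log q+p\log(M+1)\le\varepsilon^2K,\qquad(p+5K)\log(M+1)\le\varepsilon M .$$
The first condition depends on $M$ only logarithmically. We can therefore take $K,M\le(2S/\varepsilon)^{O(1)}$.

**The decoys.** The *list* consists of $K$ independent tuples $(x^k,v_1^k,\dots,v_4^k)$. In each, $x^k\sim\mathcal I$ and the quadruple is drawn from the test. Let $\mathcal D$ be the law of a uniformly chosen entry of one tuple.

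The *pool* consists of $p$ further independent samples $u_{a,i,\beta}\sim\mathcal D$, indexed by $a,i\in[t]$ and $\beta\in\{0,1\}$. For $c\in\mathbb Z^p$, let $u(c)$ be the combination of pool vectors with coefficients $c$.

**The blocks.** A *pattern* consists of a uniform row $a$, uniform bits $\beta_1,\dots,\beta_t$, and a uniform position $i$. Its *plain block* is
$$\mathsf{can}(u_{a,1,\beta_1}),\dots,\mathsf{can}(u_{a,t,\beta_t}).$$
The block *carrying $w$* has $\mathsf{can}(w)$ in position $i$ instead. The *content* of a block is the pair $(c,w)\in\mathbb Z^p\times\mathbb Z^n$, where $c$ indicates the pool vectors used. A plain block has $w=0$.

**The stream.** Present $M$ blocks with independent patterns. Each block is plain with probability $1/2$, and otherwise carries a uniformly chosen entry of the list. Let $X_1,\dots,X_M$ be the contents, and let $X=(\bar c,\bar w)$ be their sum. Choose $k\in[K]$ uniformly and finish with
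$$\mathsf{can}(x^k-\bar w),\qquad\mathsf{can}(-u(\bar c)).$$

The final vector is $x^k$. The stream is strict if all decoys are nonnegative, and its expected length is at most $(2Mt+1)L$. For a suitable $C_1$, it exceeds the permitted length with probability at most $\varepsilon$. We fix a seed for which the algorithm has error at most $\delta+\varepsilon$ on this random stream.

Given the pool and the list, let $P_\sigma$ be the law of the state after a plain block started in state $\sigma$. Let $\bar P_\sigma$ be the corresponding law for a block carrying a uniform list entry.

**Lemma 6.1.2** (Absorption). $\ \mathbb E\max_\sigma d_{\rm TV}(P_\sigma,\bar P_\sigma)=O(\varepsilon)$.

*Proof.* Fix $\sigma$ and a row $a$. Let $P^{i,w}$ be the law of the end state when position $i$ holds $w$ and the other positions hold random pool vectors from this row. For every $i$, the law for a plain block of this row is $\frac12(P^{i,u_{a,i,0}}+P^{i,u_{a,i,1}})$.

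The bits $\beta_i$ are independent, so their mutual informations with the end state sum to at most $S$. Pinsker's inequality gives
$$\frac1t\sum_id_{\rm TV}\big(P^{i,u_{a,i,0}},P^{i,u_{a,i,1}}\big)=O\big(\sqrt{S/t}\big)=O(\varepsilon).$$
The map $w\mapsto P^{i,w}$ does not depend on $u_{a,i,0}$ or $u_{a,i,1}$. In expectation over the pool, the bound therefore persists when either vector is replaced by a fresh $w\sim\mathcal D$.

Let $D_{\sigma,a}$ be the mean, over $w\sim\mathcal D$, of the distance between the plain law and the $w$-carrying law of row $a$. We have shown that $\mathbb E D_{\sigma,a}=O(\varepsilon)$. The $t$ rows are i.i.d., so Fact 3.3.1 gives
$$\mathbb E\max_\sigma\frac1t\sum_aD_{\sigma,a}=O(\varepsilon).$$
A second use of Fact 3.3.1, with the pool fixed, replaces $w\sim\mathcal D$ by a uniform list entry at cost $O(\sqrt{S/K})=O(\varepsilon)$. Convexity of total variation finishes the proof. ∎

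**Translating a vector into the pool.** Given the pool, make the following random choices for each state $\sigma$, independently of the list and of the run.

- Choose a pattern and a sequence of coins for the algorithm.
- For each state $\sigma'$, sample the pool indicator $c'(\sigma')$ of a plain block conditioned on leading from $\sigma$ to $\sigma'$. If no plain block does so, put $c'(\sigma')=0$.

Call all these choices $\omega$. For $w\in\mathbb Z^n$, run the block carrying $w$ from $\sigma$, using the chosen pattern and coins. If the block has pool indicator $c$ and ends in $\sigma'$, put
$$W_\sigma(w):=c'(\sigma')-c\in\{-1,0,1\}^p .$$
The map $W_\sigma$ takes at most $2^S$ values.

Let $\sigma_0,\dots,\sigma_M$ be the states at the block boundaries in the actual run. Choose $s\in[M]$ uniformly, and put $\sigma:=\sigma_{s-1}$ and $W:=W_\sigma$. Let $\nu$ be the law of $X_1+\dots+X_{s-1}$ given the pool, the list, and $\sigma_0,\dots,\sigma_{s-1}$.

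For $h\in\mathbb Z^p\times\mathbb Z^n$, let $\tau_h$ denote translation by $h$, and define
$$\|h\|_\nu:=\big\|\sqrt\nu-\tau_h\sqrt\nu\big\|_2 .$$
This is symmetric and subadditive, and $d_{\rm TV}(\nu,\tau_h\nu)\le\|h\|_\nu\le\sqrt2$.

**Lemma 6.1.3** (Translation invariance). *For a uniformly chosen list entry $w$,*
$$\mathbb E\|(0,w)-(W(w),0)\|_\nu^2=O(\varepsilon).$$

*Proof.* Condition on the pool, the list, and the whole state path. The contents $X_i$ are then independent, and $X_1+\dots+X_{s-1}$ still has law $\nu$. Hence the conditional entropies satisfy
$$\sum_{i=1}^MI(X_i;\,X_1+\dots+X_i)=H(X)\le(p+5K)\log(M+1)\le\varepsilon M .$$
Here we used that $X$ is determined by how often each pool vector and each list entry occurs.

The $s$-th summand is the mean relative entropy of $\tau_{X_s}\nu$ with respect to the law of $X_1+\dots+X_s$. Relative entropy dominates squared Hellinger distance. So if $X_s'$ is a conditionally independent copy of $X_s$, the triangle inequality gives
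$$\mathbb E\|X_s-X_s'\|_\nu^2\le4\varepsilon. \tag{6.1}$$

Now condition on the path only up to $\sigma_{s-1}=\sigma$, which determines $\nu$. Consider the event that the $s$-th block is carrying, its copy is plain, and both end in $\sigma'$. It has probability
$$\frac{\bar P_\sigma(\sigma')P_\sigma(\sigma')}{2\big(\bar P_\sigma(\sigma')+P_\sigma(\sigma')\big)}.$$
This is at least $\bar P_\sigma(\sigma')/6$ whenever $P_\sigma(\sigma')\ge\bar P_\sigma(\sigma')/2$.

The experiment defining $W(w)$ reaches $\sigma'$ with probability $\bar P_\sigma(\sigma')$. Given $\sigma'$, the difference $(0,w)-(W(w),0)$ has the law of $X_s-X_s'$ on the event above. The states with $P_\sigma<\bar P_\sigma/2$ have $\bar P_\sigma$-mass at most $2d_{\rm TV}(P_\sigma,\bar P_\sigma)$. Therefore the expectation in the lemma is at most
$$6\,\mathbb E\|X_s-X_s'\|_\nu^2+4\,\mathbb E\,d_{\rm TV}(P_\sigma,\bar P_\sigma).$$
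Apply (6.1) and Lemma 6.1.2. ∎

*Proof of Proposition 6.1.1.*

*The phases.* The function $h\mapsto\langle\sqrt\nu,\tau_{(h,0)}\sqrt\nu\rangle$ is positive definite on $\mathbb Z^p$. By Herglotz's theorem, there is a probability measure on $\mathbb T^p$ such that a sample $\chi$ satisfies
$$\mathbb E\|\langle\chi,h\rangle\|^2=\|(h,0)\|_\nu^2\qquad\text{for all }h\in\mathbb Z^p.$$
Take $d$ independent samples and round them to the grid $q^{-1}\mathbb Z^p/\mathbb Z^p$. Call the results $\chi_1,\dots,\chi_d$, and put
$$\chi(h):=(\langle\chi_i,h\rangle)_{i\le d},\qquad F(w):=\chi(W(w)).$$
For $\|h\|_\infty\le4$, rounding changes each inner product by $O(\varepsilon)$.

Put $h:=W(v_1^k)+W(v_2^k)-W(v_3^k)-W(v_4^k)$. Since $v_1^k+v_2^k=v_3^k+v_4^k$, Lemma 6.1.3 gives $\mathbb E\|(h,0)\|_\nu^2=O(\varepsilon)$. Hence
$$\mathbb E\,\mathsf d\big(F(v_1^k)+F(v_2^k),\,F(v_3^k)+F(v_4^k)\big)^2=O(\varepsilon). \tag{6.2}$$

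Next apply Fact 3.3.1 to the $d$ samples and to the at most $2^{2S}$ pairs $h,h'$ of values of $W$. Taking square roots gives
$$\mathbb E\max_{h,h'}\Big|\mathsf d(\chi(h),\chi(h'))-\|(h-h',0)\|_\nu\Big|=O\big((S/d)^{1/4}+\sqrt\varepsilon\big)=O(\eta). \tag{6.3}$$

*The decoder.* Let $\sigma^*$ be the state reached from $\sigma_M$ on $\mathsf{can}(-\bar w)$, using fresh coins. Draw one more independent coin sequence $\omega'$. Given $y\in\mathbb T^d$, choose the value $h(y)$ of $W$ that minimizes $\mathsf d(\chi(h),y)$, breaking ties in a fixed order. Let $g(y)$ be the output of the algorithm when it processes $\mathsf{can}(-u(\bar c-h(y)))$ from $\sigma^*$ with coins $\omega'$.

Fix a rule, and put $y:=y(x^k,F)$ and $h:=h(y)$. By minimality, $\mathsf d(\chi(h),F(x^k))\le2\,\mathsf d(y,F(x^k))$. Lemma 6.1.3 and (6.3) now give
$$\mathbb E\|(0,x^k)-(h,0)\|_\nu\le O(\eta)+2\,\mathbb E\,\mathsf d(y,F(x^k)). \tag{6.4}$$

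Condition on the pool, the list, the path, $s$, $\chi$, $\omega$, and $k$. This fixes $h$. It leaves $X$ distributed as the convolution of $\nu$ with another law.

Let $\Phi(c,w)$ be the random output obtained from $\sigma_M$ by processing $\mathsf{can}(-w)$ and then $\mathsf{can}(-u(c))$. The actual output has the law of $\Phi(X-(0,x^k))$, whereas $g(y)$ has the law of $\Phi(X-(h,0))$. These laws differ by at most $\|(0,x^k)-(h,0)\|_\nu$ in total variation. By (6.4),
$$\mathbb E\big[\mathbf 1\{g(y)\text{ is invalid for }x^k\}-2\,\mathsf d(y,F(x^k))\big]\le\delta+O(\eta). \tag{6.5}$$

*From the list to fresh samples.* The pool, $\omega$, and $\omega'$ are jointly independent of the list. Once they are fixed, $(F,g)$ is determined by
$$(\sigma,\ \chi_1,\dots,\chi_d,\ \sigma^*,\ \bar c),$$
which takes at most $2^B$ values. For each value, the quantities in (6.2) and (6.5) are bounded functions of the $k$-th tuple of the list. By Fact 3.3.1, replacing this tuple by a fresh one changes their expectations by $O(\sqrt{B/K})=O(\varepsilon)$. This proves both assertions. ∎

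### 6.2 Proof of Theorem 1.1

We prove the theorem with error $\delta+O(\eta)$; rescaling $\eta$ then gives the stated bound. Put
$$R:=\big\lfloor\alpha^{1/(17+7C_1)}\big\rfloor,\qquad\varepsilon:=R^{-6},\qquad d:=\lceil S/\eta^4\rceil .$$
For large $C$, the integer $R$ exceeds any prescribed fixed power of $2S\lambda/\eta$. In particular, $R\ge d^6$ and $R\ge\eta^{-2}$.

Fix a distribution $\mathcal I$ on $\mathcal X$, and take $\mathcal Z$ from Theorem 5.1. Let $m'$ be the least power of two that is at least $\lambda R^3m$. Then $\lambda':=\log(2m'U)$ satisfies $(\lambda')^4\le R$.

Apply Theorem 4.2.1 to $\mathcal J:=\frac12(\mathcal I+\mathcal Z)$, with $m'$ in place of $m$. It gives a test of cost at most $L:=mR^{17}$. Since
$$L(2S/\varepsilon)^{C_1}\le mR^{17+7C_1}\le\alpha m,$$
Proposition 6.1.1 applies and gives a random pair $(F,g)$.

Apply the conclusion of Theorem 4.2.1 to each coordinate of $F$. We obtain a homomorphism $\Psi:\mathbb Z^n\to\mathbb T^d$, depending only on $F$, with
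$$\mathbb E_F\,\mathbb E_{z\sim\mathcal J}\ \mathsf d(F(z)-F(0),\Psi(z))^2=O((\lambda')^4\varepsilon)=O(R^{-5}). \tag{6.6}$$
We have $\operatorname{dist}^2\le d\cdot\mathsf d^2$ and $d\le R$. By Markov's inequality, $F-F(0)$ and $\Psi$ satisfy (5.1) except with probability $O(1/R)$. When they do, take $\Psi'$ from Theorem 5.1. Otherwise put $\Psi':=0$.

Use the rule $y(x,F):=F(0)+\Psi'(x)$. By (6.6) and Theorem 5.1,
$$\mathbb E\,\mathsf d(y,F(x))=O(R^{-1/2})=O(\eta).$$
Proposition 6.1.1 shows that the sketch $\Psi'$, with decoder $g(F(0)+\cdot)$, has error $\delta+O(\eta)$ under $\mathcal I$. Its size is
$$O\big(S(1+\lambda/\log R)\big)=O\big(S(1+\lambda/\log\alpha)\big).$$

Fixing the randomness gives a deterministic sketch with these bounds for every $\mathcal I$. Since $\mathcal X$ is finite, Yao's minimax principle gives a public-coin sketch with the same error on every $x\in\mathcal X$. If $\mathcal X$ is nonnegative, then so are $\mathcal J$ and the test, and only strict streams were used. ∎

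## 7 Applications and optimality

### 7.1 Lower bounds at every slack

*Proof of Corollary 1.2.* Take $\eta=1/12$. If $\alpha<(24S\lambda)^C$, then $S>\alpha^{1/C}/(24\lambda)$. Otherwise Theorem 1.1 gives $B=O(S(1+\lambda/\log\alpha))$. ∎

As an example, consider graphs of maximum degree two with $\Theta(m)$ vertices and edges. The task is to distinguish triangle-free graphs from those with $\Omega(m)$ triangles. Linear sketches need $\Omega(m^{1/3})$ bits for this task ([KKP18]; see [KP20, Section 1.2]). Corollary 1.2 gives the streaming lower bound
$$\Omega\big(\min\{\alpha^c,m^{1/3}\}/\log m\big),$$
even on strict streams. So the polynomial dependence on $\alpha$ in the algorithm of [KP20] cannot be avoided.

### 7.2 Optimality

The same example shows that Theorem 1.1 needs slack polynomial in $S$. At $\alpha=m^{0.01}$, the algorithm of [KP20, Theorem 11] uses $S=O(m^{0.02}\log m)$ bits. The conclusion of Theorem 1.1 would then contradict the $\Omega(m^{1/3})$ sketching bound. Hence $C\ge1/2$.

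A single counter shows that the size bound is tight. The algorithm below is the sampling method of [JW18].

**Proposition 7.2.1.** *Let $n=U=1$ and $2\le\alpha\le m$. Consider the problem of finding the sign of $x$, given that $m/2\le|x|\le m$. On streams of length at most $\alpha m$, it can be solved with error $1/100$ in $\log\alpha+O(1)$ bits. Every linear sketch with error $1/3$ needs $\log m-O(1)$ bits.*

*Proof.* If $m\le400\alpha$, store $x$ modulo $2m+1$. Otherwise keep each update independently with probability $\pi_0:=400\alpha/m$. The sum $Y$ of the kept updates has mean $\pi_0x$ and variance at most $\pi_0\alpha m$. By Chebyshev's inequality, $|Y-\pi_0x|<\pi_0m/2$ with probability at least $99/100$. On this event, $Y$ has the sign of $x$ and $|Y|\le600\alpha$. It therefore suffices to store $Y$ modulo $1201\lceil\alpha\rceil$.

A deterministic sketch with image size $q$ is a function of $x\bmod q$. Let $x$ be uniform among the promised inputs. Conditioned on either sign, $x\bmod q$ is within total variation distance $2q/m$ of uniform. The error is thus at least $1/2-2q/m$. Error $1/3$ forces $q\ge m/12$, and averaging extends this to public-coin sketches. ∎

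For a sufficiently large constant $C'$ and $(\log m)^{C'}\le\alpha\le m$, this example satisfies the hypothesis of Theorem 1.1. Its ratio of sketch size to streaming space is $\Theta(\log m/\log\alpha)$, which matches the theorem.

## References

- [AHLW16] Y. Ai, W. Hu, Y. Li, D. Woodruff. New characterizations in turnstile streams with applications. CCC 2016.
- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.*, 1987.
- [CCMW26] Z. Chao, J. Cen, H. Ma, H. Wang. Space-optimal algorithms for spanning forests in dynamic streams at every confidence level: with and without deletion constraints. arXiv:2611.04365.
- [CHH+26] T.-M. Cheung, Y. Hsiang, S.-E. Huang, P.-T. Lin, M.-T. Tsai. Space-optimal spanning tree algorithms in bounded-deletion streams. arXiv:2611.41602.
- [DDG+17] R. David, I. Dinur, E. Goldenberg, G. Kindler, I. Shinkar. Direct sum testing. *SIAM J. Comput.*, 2017.
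- [Gan08] S. Ganguly. Lower bounds on frequency estimation of data streams. CSR 2008.
- [HKW+09] R. Hübener, M. Kleinmann, T.-C. Wei, C. González-Guillén, O. Gühne. The geometric measure of entanglement for symmetric states. *Phys. Rev. A*, 2009. arXiv:0905.4822.
- [HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.
- [HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimisation. *J. ACM*, 2013. arXiv:1001.0017.
- [Hye41] D. Hyers. On the stability of the linear functional equation. *Proc. Nat. Acad. Sci.*, 1941.
- [JLY26] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. arXiv, April 2026.
- [JW18] R. Jayaram, D. Woodruff. Data streams with bounded deletions. PODS 2018.
- [Kal78] N. Kalton. The three space problem for locally bounded F-spaces. *Compositio Math.*, 1978.
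- [KKD25] S. Khanna, C. Konrad, J. Dark. Streaming maximal matching with bounded deletions. arXiv:2502.15330.
- [KKP18] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.
- [KP20] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.
- [KV83] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- [LNW14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
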